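\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\GND}{\mathrm{GND}}
\newcommand{\Con}{\mathcal{C}}

\title{When Finitely Many Names Suffice:\\ A Dichotomy for Relational Probabilistic Inference in Open Universes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifted sum-of-squares reasons about an infinite universe by grounding a knowledge base on a few generic names. This is sound, but not always complete. We determine how far it can be made complete when one fixes the \emph{shape} of the knowledge base, that is, which terms occur together under which disequalities, and leaves the constraints on those terms arbitrary. The least number of generic names that serves all knowledge bases of a shape is the chromatic number of an associated graph, minus the number of constants. It is finite if and only if the graph avoids one configuration, which we call a \emph{twin}. At fixed quantifier rank, twins can be detected in polynomial time. Without twins, polynomially many names then capture the open universe at every degree, even for continuous variables. For finite-valued relations and boundedly many terms per formula, the degree needed for exact inference is, up to constants, the treewidth of a finite core. Every shape with a twin is hard, already for finite-valued relations: no number of names and no fixed degree is exact, satisfiability is NP-hard, and the consistent expectation values need not be described by any semidefinite program.
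\end{abstract}

\section{Introduction}

An agent that cannot list the objects in its world must still reason about them by finite means. A natural device is to let a few \emph{generic names} stand for all the objects that its knowledge does not mention. Ge, Juba and Nilsson \cite{gjn} combine this device with the sum-of-squares logic of expectation. They ground a knowledge base of quantifier rank $k$ on $k$ generic names and solve the degree-$d$ semidefinite program, whose size is polynomial for fixed $k$ and $d$. Their Theorems~4 and~5, restated in \cite{gjns}, assert that this program is as strong as the degree-$d$ program for the whole infinite universe.

That assertion fails in general. Example~\ref{ex:triangle} below has rank two, a model on two names, and a degree-two refutation on three. There the defect is mild, since three names suffice no matter how we change the polynomials. For other knowledge bases no such bound exists. We would like to tell the two situations apart from the syntax, and to know what can be achieved in each.

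We do so for every \emph{shape}. A shape records the terms and the guard of each formula. It leaves open the ranges of the relations and the constraints imposed on them. To a shape $\Sigma$ with constants $\Con$ we attach a graph $\Gamma$, and we prove the following.

\begin{itemize}
\item The number of generic names needed for all knowledge bases of shape $\Sigma$ is exactly $\chi(\Gamma)-|\Con|$ (Theorem~\ref{thm:names}).
\item This number is finite exactly when $\Gamma$ has no \emph{twin} edge (Theorem~\ref{thm:twin}). At fixed rank, finiteness is decidable in polynomial time and the finite values are polynomially bounded (Theorem~\ref{thm:compute}).
\item If there is a twin, then for finite-valued relations neither more names, nor a higher fixed degree, nor a different semidefinite program gives exact inference (Theorem~\ref{thm:hard}).
\item If there is none, then a fixed degree is exact for finite-valued relations. The least such degree is above $w/2$, and every even degree from $\max(2w+2,s)$ on works. Here $w$ is the treewidth of a finite core, and $s$ bounds the number of terms in a formula (Theorem~\ref{thm:degree}).
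\end{itemize}

The lower bounds concern the worst knowledge base of each shape. The central step is Theorem~\ref{thm:twin}, which shows that $\Gamma$ can have infinite chromatic number only by containing an infinite clique. Symmetry under renaming does not imply this. The shift graph, which joins $(a,b)$ to $(b,c)$ for distinct names $a,b,c$, has infinite chromatic number and no clique of size four (cf.\ \cite{eh}). Our proof uses a special feature of $\Gamma$: each coloring of it by names induces an endomorphism of it.

\section{Related Work}

\noindent\textbf{Open universes and marginals} The system of \cite{gjn} builds on Juba's propositional logic \cite{juba} and on Belle's grounding technique \cite{belle}. It is classical that a finite exchangeable distribution need not extend to an infinite one \cite{df}. Ku\v{z}elka et al.\ \cite{kuzelka} show that the realizability of relational marginals depends on the domain size, and Jaeger and Schulte \cite{js} characterize infinite extendability by a representation theorem. Vorob'ev \cite{vorobev} characterized the finite patterns of variables for which local consistency implies global consistency. We ask the corresponding question about passing from a finite universe to an infinite one. We know of no earlier necessary and sufficient condition on patterns for this passage.

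\smallskip\noindent\textbf{Small domains} Sufficient conditions for shrinking a domain to one object are known for MAP inference in Markov logic \cite{sarkhel,mittal}. The rules of \cite{mittal} group together argument positions that share a variable. We use a ground refinement of that grouping. Coloring a graph of disequalities is also a known way to find small domains for quantifier-free equality logic \cite{prss}.

\smallskip\noindent\textbf{Constraint satisfaction} Klin et al.\ \cite{kkot} reduce symmetric infinite constraint problems to finite ones by ordering the names. The Ramsey argument in Theorem~\ref{thm:compute} is an instance of their method. The role of the treewidth of the core for \emph{finite} structures is due to \cite{dkv,grohe,abd}. Once we have a finite core, Theorem~\ref{thm:degree} adapts those arguments, together with the parity lower bounds of Grigoriev and Schoenebeck \cite{grigoriev,schoenebeck}.

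\section{Background and Notation}

\subsection{Knowledge Bases and Their Shapes}

\noindent\textbf{Language:} We use the logic of \cite{gjn}. The names consist of a finite set $\Con$ of constants and countably infinitely many generic names. A \emph{renaming} permutes the generic names and fixes the constants. A term is a relation symbol applied to variables and constants. A knowledge base $\Delta$ is a finite set of formulas $\forall\,\Xi\supset\phi$, where the guard $\Xi$ is a Boolean combination of equalities. The body $\phi$ is a logical constraint $f\ge0$ or $f=0$, or an expectation constraint $e(f)\ge0$, for a polynomial $f$ in terms. We write $e(f)=0$ for a pair of expectation constraints. In statements about running time, coefficients are rational.

\smallskip\noindent\textbf{Semantics:} A model makes the ground terms real random variables on a common probability space. For every substitution that satisfies a guard, the logical constraint must hold almost surely, or the expectation constraint must hold.

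\begin{definition}
A \emph{scope} $\sigma=(\Xi;\tau_1,\dots,\tau_j)$ is a nonempty list of terms with a guard $\Xi$. The guard is a conjunction of disequalities $x\ne u$, where $x$ is a variable of these terms and $u$ is another such variable or a constant. An \emph{instance} of $\sigma$ is a substitution of names for its variables that satisfies $\Xi$. A \emph{shape} $\Sigma$ is a finite nonempty set of scopes. Its \emph{rank} $k$ is the largest number of variables in a scope. Its \emph{length} $s$ is the largest number of terms in a scope, or $2$ if that is larger.
\end{definition}

To accommodate multi-valued relations, we let a knowledge base give each symbol $R$ some number $q$ of \emph{attributes} $R^1,\dots,R^q$. These are ordinary relation symbols that take the arguments of $R$. A knowledge base \emph{has shape} $\Sigma$ if each formula has the guard of some scope in $\Sigma$ and mentions only attributes of that scope's terms. Every knowledge base is equivalent to one with a shape: split the guards into conjunctions, substitute equalities away, and drop variables that occur in no term.

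\begin{definition}
A knowledge base is \emph{categorical} if its logical constraints are
\[
(\tau^v)^2=\tau^v,\qquad \tau^u\tau^v=0\quad(u\ne v),\qquad \textstyle\sum_v\tau^v=1
\]
for every term $\tau$ of every scope, and its expectation constraints have degree at most $s$.
\end{definition}

In a categorical knowledge base each ground term takes a value in $[q]=\{1,\dots,q\}$, and we may impose any linear inequalities on the joint distribution of a scope. Hard rules are expressed by probability zero.

\subsection{Groundings and Pseudomodels}

A \emph{$\Sigma$-structure} $A$ is a countable set with a $j$-ary relation $\sigma^A$ for each scope $\sigma$ with $j$ terms. We write $A\to B$ if there is a homomorphism from $A$ to $B$. The ground system $\Delta[A]$ has indeterminates $t^1,\dots,t^q$ for each $t\in A$. It imposes each constraint belonging to $\sigma$ on each tuple of $\sigma^A$.

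For a set of names $X\supseteq\Con$, the structure $G_X$ has the tuples $(\tau_1\theta,\dots,\tau_j\theta)$, where $\theta$ ranges over instances with values in $X$. Its elements are the ground terms in these tuples. We write $G_n$ when $X$ has $n$ generic names and $G_\infty$ when it has all of them. The groundings of \cite{gjn} are $\GND(\Delta,n)=\Delta[G_n]$ and $\GND(\Delta)=\Delta[G_\infty]$.

Throughout, $d\ge2$ is even. A \emph{degree-$d$ pseudomodel} of a ground system is a linear functional $e$ on polynomials of degree at most $d$ such that
\[
e(1)=1,\qquad e(p^2)\ge0,\qquad e(p^2f)\ge0,\qquad e(pf')=0,\qquad e(f'')\ge0.
\]
Here $p$ is any polynomial, $f\ge0$, $f'=0$ and $e(f'')\ge0$ range over the constraints, and each condition applies when its argument has degree at most $d$. These are the solutions of the degree-$d$ sum-of-squares program, as written in \cite{gjns}. The lifted program also equates moments that differ by a renaming. By averaging, this does not affect feasibility \cite[Lemma~1]{gjn}.

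\begin{example}\label{ex:triangle}
Let $P,Q,R$ be Boolean, and assert for all $x\ne y$ that
\[
P(x)+Q(y)=1,\qquad Q(x)+R(y)=1,\qquad R(x)+P(y)=1.
\]
On two names there is a model: make everything true of one name and false of the other. On three names $a,b,c$, the equations for $P(a)+Q(b)$, $Q(b)+R(c)$ and $R(c)+P(a)$ combine linearly to give $2P(a)-1=0$. Since $(2P-1)^2-4(P^2-P)=1$, there is no degree-two pseudomodel. This contradicts Theorem~4 of \cite{gjn}. The proof there checks the names of one constraint at a time, whereas the infinite program also has conditions involving more than $k$ names.
\end{example}

\begin{lemma}\label{lem:pull}
If $A\to B$, then a model of $\Delta[B]$ yields a model of $\Delta[A]$. The same holds for degree-$d$ pseudomodels.
\end{lemma}
\begin{proof}
For a homomorphism $h$, compose with the substitution $t^v\mapsto h(t)^v$. It sends constraints to constraints and squares to squares, and it does not raise degrees.
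\end{proof}

\begin{lemma}\label{lem:local}
Let $\Delta$ be categorical, let $e$ be a degree-$d$ pseudomodel of $\Delta[A]$, and let $T$ be a set of at most $d/2$ elements occurring in tuples of $A$. There is a unique distribution $\mu_T$ on $[q]^T$ whose expectation agrees with $e$ on polynomials of degree at most $d$ in the attributes of $T$.
\end{lemma}
\begin{proof}
Within degree $d$, the categorical axioms reduce any such $f$ to $\sum_{v\in[q]^T}f(v)\prod_{t\in T}t^{v_t}$. Put $\mu_T(v)=e(\prod_t t^{v_t})$. These numbers sum to one. They are nonnegative because each product is the reduction of its square.
\end{proof}

Finally, let $B$ be a $\Sigma$-structure on $[q]$. The categorical knowledge base $\Delta_B$ asserts $e(\tau_1^{v_1}\cdots\tau_j^{v_j})=0$ for each scope $\sigma$ and each $v\notin\sigma^B$. A countable union of null events is null, so
\begin{equation}\label{eq:hom}
\Delta_B[A]\text{ has a model}\iff A\to B .
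\end{equation}

\section{Reasoning with Finitely Many Names}

\subsection{Equivalence Classes of Positions}

To fold the universe onto a finite set, we need not treat all occurrences of a name alike. We need only respect the links that the formulas create.

\begin{definition}\label{def:graph}
A \emph{position} is a pair $(t,i)$, where $t\in G_\infty$ and $i$ indexes an argument of $t$. Consider the least equivalence relation on positions and constants such that, for every instance $\theta$ of every scope and all terms $\tau,\tau'$ of that scope:
\begin{itemize}
\item $(\tau\theta,i)\sim(\tau'\theta,i')$ if argument $i$ of $\tau$ and argument $i'$ of $\tau'$ are the same variable;
\item $(\tau\theta,i)\sim c$ if argument $i$ of $\tau$ is the constant $c$.
\end{itemize}
Each variable $x$ of the scope thus determines a class $[x]_\theta$. For a constant $c$, let $[c]_\theta=[c]$ be its class. The \emph{conflict graph} $\Gamma$ has the classes as vertices. It joins $[x]_\theta$ to $[u]_\theta$ for every disequality $x\ne u$ in the guard, and it joins the classes of distinct constants.
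\end{definition}

All members of a class hold the same name, so $\Gamma$ has no loops.

\begin{example}\label{ex:war}
The scope $(x\ne y;\ \mathrm{War}(x,y),\mathrm{War}(y,x))$ lets us say that hostility is usually mutual. Each class has two positions, such as the two positions of $a$ in $\mathrm{War}(a,b)$ and $\mathrm{War}(b,a)$. Here $\Gamma$ is a perfect matching.

The scope $(x,y,z\text{ distinct};\ \mathrm{War}(x,y),\mathrm{War}(y,z))$ lets us speak of an enemy's enemies. Now all positions holding the same name are equivalent, and $\Gamma$ is an infinite clique.
\end{example}

An \emph{$X$-coloring} is a proper coloring $\varphi$ of $\Gamma$ by names in $X\supseteq\Con$ such that $\varphi([c])=c$ for each constant $c$.

\begin{lemma}\label{lem:color}
$G_\infty\to G_X$ if and only if there is an $X$-coloring. Given an $X$-coloring $\varphi$, a homomorphism is
\[
h(t)=R\bigl(\varphi([t,1]),\dots,\varphi([t,r])\bigr)\qquad\text{for }t=R(a_1,\dots,a_r).
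\]
Moreover, $h_*[t,i]=[h(t),i]$ and $h_*[c]=[c]$ define a graph homomorphism $h_*:\Gamma\to\Gamma$.
\end{lemma}
\begin{proof}
Given $\varphi$ and an instance $\theta$, put $\theta'(x)=\varphi([x]_\theta)$. Then $\theta'$ satisfies the guard, and $h(\tau\theta)=\tau\theta'$ for each term $\tau$ of the scope. So $h$ is a homomorphism. The same identity shows that pairs identified by $\theta$ are sent to pairs identified by $\theta'$. Hence $h_*$ is well defined and $h_*[u]_\theta=[u]_{\theta'}$, so $h_*$ preserves edges.

Conversely, let $h:G_\infty\to G_X$ be a homomorphism. For each instance $\theta$ there is an instance $\theta'$ of the same scope with $h(\tau\theta)=\tau\theta'$ for all its terms. In particular, $h$ preserves relation symbols. Color $(t,i)$ by argument $i$ of $h(t)$, and color each constant by itself. The positions of $x$ under $\theta$ all receive $\theta'(x)$, and a position written with the constant $c$ receives $c$. So the coloring is constant on classes. It is proper because $\theta'$ satisfies the guard.
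\end{proof}

\begin{theorem}\label{thm:names}
For every shape $\Sigma$ and integer $n\ge0$, the following are equivalent.
\begin{enumerate}
\item[(i)] $n\ge\chi(\Gamma)-|\Con|$.
\item[(ii)] For all $\Delta$ of shape $\Sigma$, $\GND(\Delta)$ has a model iff $\GND(\Delta,n)$ does.
\item[(iii)] For all $\Delta$ of shape $\Sigma$ and all $d$, $\GND(\Delta)$ has a degree-$d$ pseudomodel iff $\GND(\Delta,n)$ does.
\end{enumerate}
If (i) fails, then (ii) and (iii) fail for a categorical $\Delta$.
\end{theorem}
\begin{proof}
The constants form a clique, so any proper coloring can be relabeled to give each $[c]$ the color $c$. By Lemma~\ref{lem:color}, (i) is therefore equivalent to $G_\infty\to G_n$. Since always $G_n\to G_\infty$, Lemma~\ref{lem:pull} shows that (i) implies (ii) and (iii).

Suppose $G_\infty\not\to G_n$. Let $B=G_n$, with one isolated element added if $G_n$ is empty. By \eqref{eq:hom}, $\GND(\Delta_B,n)$ has a model and $\GND(\Delta_B)$ does not, so (ii) fails. By compactness, some finite substructure $A$ of $G_\infty$ has no homomorphism to $B$. For $d\ge\max(2|A|,s)$, Lemma~\ref{lem:local} would turn a pseudomodel of $\GND(\Delta_B)$ into a distribution on such homomorphisms. So (iii) fails too.
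\end{proof}

\subsection{Twins}

Renamings act on $\Gamma$ by automorphisms. For a finite set $X$ of names, the renamings that fix $X$ pointwise have finitely many orbits on positions, and hence on classes.

The \emph{support} $S(K)$ of a class $K$ is the set of generic names that occur in $t$ for \emph{every} $(t,i)\in K$. If $K$ contains a constant, we set $S(K)=\emptyset$. Thus $|S(K)|\le k$ and $S(gK)=gS(K)$. The next lemma is the standard fact about least supports \cite{gp}.

\begin{lemma}\label{lem:support}
The class $gK$ depends only on the restriction of the renaming $g$ to $S(K)$.
\end{lemma}
\begin{proof}
Say that a finite set of generic names \emph{pins} $K$ if every renaming that fixes it pointwise fixes $K$. The generic names of any one member of $K$ pin $K$. It suffices to show that if $A$ and $B$ pin $K$, then so does $A\cap B$.

Take distinct generic $a,b\notin A\cap B$ and a fresh name $z$. Each factor in $(a\,b)=(a\,z)(b\,z)(a\,z)$ fixes $A$ or $B$ pointwise, so $(a\,b)$ fixes $K$. A renaming that fixes $A\cap B$ pointwise agrees on $A$ with a product of such transpositions. Hence it fixes $K$.
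\end{proof}

\begin{definition}
An edge $(K,K')$ of $\Gamma$ is a \emph{twin} if $K'=gK$ for a renaming $g$ that fixes $S(K)\cap S(K')$ pointwise. A shape is \emph{twin-free} if $\Gamma$ has no twin.
\end{definition}

Informally, a twin lets a formula compare two individuals who play the same role relative to all the context they share. In the first scope of Example~\ref{ex:war}, the shared context is $\{a,b\}$ itself, and there is no twin. In the second, the shared context is empty, and every edge is a twin.

\begin{lemma}\label{lem:clique}
If $(K,K')$ is a twin, there are classes $K_1,K_2,\dots$ such that $(K_i,K_j)$ is a renaming of $(K,K')$ for all $i\ne j$.
\end{lemma}
\begin{proof}
Let $F=S(K)\cap S(K')$, and let the tuple $\bar a$ list $S(K)\setminus F$. Then $g\bar a$ lists $S(K')\setminus F$ and is disjoint from $\bar a$. Choose pairwise disjoint tuples $\bar a_1,\bar a_2,\dots$ of distinct generic names outside $F$, each as long as $\bar a$. Let $K_i$ be the image of $K$ under a renaming that fixes $F$ pointwise and sends $\bar a$ to $\bar a_i$. For $i\ne j$, some renaming fixes $F$ pointwise and sends $(\bar a,g\bar a)$ to $(\bar a_i,\bar a_j)$. By Lemma~\ref{lem:support}, it sends $(K,K')$ to $(K_i,K_j)$.
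\end{proof}

\begin{theorem}\label{thm:twin}
$\chi(\Gamma)$ is finite if and only if $\Sigma$ is twin-free.
\end{theorem}
\begin{proof}
A twin gives an infinite clique by Lemma~\ref{lem:clique}. So suppose there is no twin. Let $\Gamma_j$ be the subgraph induced by the classes with $|S(K)|\le j$. We show by induction that $\Gamma_j$ has a finite coloring, which suffices since $\Gamma_k=\Gamma$. The graph $\Gamma_0$ is finite, because each of its vertices is a whole orbit.

Let $j\ge1$. Color $\Gamma_{j-1}$ properly with a finite set of names $X\supseteq\Con$, giving each $[c]$ the color $c$. Extend this to a coloring $\varphi$ of all of $\Gamma$ by giving each remaining class its own name outside $X$. Let $h$ and $h_*$ be the maps of Lemma~\ref{lem:color}.

\smallskip\emph{Claim. If $|S(K)|=j$ and $b\in S(h_*K)\setminus X$, then the unique class $L$ with $\varphi(L)=b$ has $S(L)=S(K)$.}

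For every $(t,i)\in K$, the position $(h(t),i)$ lies in $h_*K$, so $b$ is an argument of $h(t)$. By the definition of $h$, some position of $t$ lies in a class of color $b$. As $b\notin X$, there is just one such class $L$, and it lies outside $\Gamma_{j-1}$. Thus every name in $S(L)$ occurs in every such $t$, that is, $S(L)\subseteq S(K)$. Since $|S(L)|\ge j$, the claim follows.

\smallskip
Consequently, for classes $K,K'$ with supports of size $j$,
\begin{equation}\label{eq:sep}
S(K)\ne S(K')\quad\Longrightarrow\quad S(h_*K)\cap S(h_*K')\subseteq X .
\end{equation}
Give each such class $K$ a new color with two parts. The first is the orbit of $h_*K$ under the renamings that fix $X$ pointwise. The second is the index of $K$ in a list of the classes with support $S(K)$. By Lemma~\ref{lem:support}, each list contains at most $j!$ classes from each renaming orbit. So only finitely many new colors are used.

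Suppose adjacent classes $K,K'$ receive the same new color. They are distinct and have the same index, so their supports differ. The classes $h_*K$ and $h_*K'$ are adjacent, and a renaming that fixes $X$ pointwise carries one to the other. By \eqref{eq:sep} they form a twin, a contradiction. The old and new colors together therefore color $\Gamma_j$ properly.
\end{proof}

\subsection{Computing the Number of Names}

Although $k$ names may be too few for inference, they are enough to find out how many are needed. Order the generic names as the positive integers. The \emph{order type} of a ground term replaces its smallest generic name by $1$, the next by $2$, and so on. Let $\widetilde\Gamma$ be the finite graph obtained by carrying out Definition~\ref{def:graph} with each ground term replaced by its order type. If it has a loop, we put $\chi(\widetilde\Gamma)=\infty$.

\begin{theorem}\label{thm:compute}
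$\chi(\Gamma)=\chi(\widetilde\Gamma)$. For shapes of fixed rank, twin-freeness is decidable in polynomial time, and a twin-free shape needs at most $N(|\Con|+k)^k$ generic names, where $N$ counts the argument positions written in $\Sigma$.
\end{theorem}
\begin{proof}
A proper coloring of $\widetilde\Gamma$ pulls back to $\Gamma$. Conversely, take a finite proper coloring of $\Gamma$. A ground term is determined by its order type and its set of at most $k$ generic names. By Ramsey's theorem there is an infinite set $Y$ of generic names such that, for terms over $Y\cup\Con$, the color of $[t,i]$ depends only on $i$ and the order type of $t$. Use these colors for positions of order types, and keep the colors of the constants. Every instance has an order-preserving copy over $Y\cup\Con$. So this coloring respects all the identifications and all the edges of $\widetilde\Gamma$.

Every instance also has an order-preserving copy on the first $k$ generic names. Hence $\widetilde\Gamma$ can be built from at most $(|\Con|+k)^k$ instances per scope, and it has at most $|\Con|+N(|\Con|+k)^k$ vertices. By Theorem~\ref{thm:twin}, the shape is twin-free exactly when $\widetilde\Gamma$ has no loop.
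\end{proof}

\begin{example}\label{ex:graph}
For a graph $H$ without isolated vertices, let $\Sigma_H$ have a scope $(x\ne y;\ P_u(x),P_v(y))$ for each edge $uv$. Then $\widetilde\Gamma=H$, so this shape of rank two needs exactly $\chi(H)$ names. Example~\ref{ex:triangle} is the case of a triangle.

Adding the scope $(x_1,\dots,x_k\text{ distinct};\ T(x_1,\dots,x_k))$ raises the rank to $k$ and adds only disjoint $k$-cliques. So for each fixed $k\ge3$, it is NP-complete to decide whether $k$ names suffice for a given shape of rank $k$.
\end{example}

\begin{example}\label{ex:factorial}
A single relation can need a large finite number of names. Let $k\ge4$ and $\bar z=(z_1,\dots,z_{k-2})$. For each nontrivial rearrangement $\bar z'$ of $\bar z$, take the scope with terms $R(x,\bar z),R(y,\bar z')$ and all variables distinct.

In an instance, the classes of the $z_i$ all have the same support, namely the names in $\bar z$. The classes of $x$ and $y$ are single positions with supports of size $k-1$. The ends of a twin have distinct supports of equal size, so only $x\ne y$ could produce one. But a renaming that carries $R(x,\bar z)$ to $R(y,\bar z')$ moves a shared name. The shape is therefore twin-free.

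Now fix $k-2$ names and pair each ordering of them with its own first argument. The first positions of these terms form a clique, so at least $(k-2)!$ names are needed. Counting the positions of order types shows that $(k-1)(k-1)!$ suffice.
\end{example}

\section{Completeness and Its Limits}

So far we have compared a finite program with an infinite one. We now compare both with the semantics.

For $n\le\infty$, call $(n,d)$ \emph{exact} for $\Sigma$ if every categorical $\Delta$ of shape $\Sigma$ for which $\Delta[G_n]$ has a degree-$d$ pseudomodel is satisfiable in the open universe. A \emph{value set} of $\Sigma$ is given by a categorical $\Delta$ and finitely many polynomials $f_i$, each in the attributes of a scope with guard $\Xi_i$. It is the set of real vectors $z$ for which $\Delta\cup\{\forall\,\Xi_i\supset e(f_i)=z_i\}_i$ is satisfiable.

\subsection{Shapes with a Twin}

A \emph{spectrahedral shadow} is a linear image of the feasible set of a finite semidefinite program. Let
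\[
\mathcal K_m=\operatorname{conv}\{pp^\top: p\text{ is a probability vector in }\mathbb R^m\}.
\]
We use two facts about this compact set.

First, $\mathcal K_5$ is not a spectrahedral shadow. Its dual cone is the cone of $5\times5$ copositive matrices. Bodirsky, Kummer and Thom \cite{bkt} proved that this cone is not a spectrahedral shadow, and dual cones of spectrahedral shadows are spectrahedral shadows \cite{np}.

Second, if a graph on $[m]$ has adjacency matrix $A$ and clique number $\omega$, then the maximum of $\langle A,Z\rangle$ over $\mathcal K_m$ is $1-1/\omega$. This is the Motzkin--Straus theorem \cite{ms}.

\begin{theorem}\label{thm:hard}
Let $\Sigma$ be any fixed shape with a twin.
\begin{enumerate}
\item[(a)] For every finite $n$, there is a categorical $\Delta$ of shape $\Sigma$ such that $\GND(\Delta,n)$ has a model, but $\GND(\Delta)$ has no degree-two pseudomodel.
\item[(b)] Some value set of $\Sigma$ is not a spectrahedral shadow.
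\item[(c)] Satisfiability of categorical knowledge bases of shape $\Sigma$ is NP-hard, with $q$ part of the input.
\item[(d)] No pair $(n,d)$ is exact for $\Sigma$, even with $n=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Classes of constants are fixed by all renamings, so neither end of a twin contains a constant. The twin therefore comes from a disequality $x\ne y$ between variables of some scope $\sigma$. By Lemma~\ref{lem:clique}, there are classes $K_1,K_2,\dots$, containing no constants, such that each pair $(K_i,K_j)$ with $i\ne j$ equals $([x]_\theta,[y]_\theta)$ for an instance $\theta$ of $\sigma$.

Let $r$ be the largest arity. We define a categorical knowledge base $\Delta_m$ with values in $[m]^r$, and regard coordinate $i$ of the value of $t$ as a \emph{label} on the position $(t,i)$. The indicator $I^v_\alpha$ that position $\alpha$ has label $v$ is a sum of attributes. Whenever positions $\alpha,\alpha'$ of a scope hold the same variable, $\Delta_m$ asserts
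\[
e(I^u_\alpha I^v_{\alpha'})=0\qquad(u\ne v).
\]
In the scope $\sigma$, choose positions $\alpha$ of $x$ and $\alpha'$ of $y$, and put $f_{uv}=I^u_\alpha I^v_{\alpha'}$. All further constraints are placed on $\sigma$.

Any labeling of the \emph{names} gives a solution of $\Delta_m$, in which each position takes the label of its name. Conversely, in any model of $\Delta_m$, the label is almost surely constant on each $K_i$.

\smallskip(a) Take $m=|\Con|+n+1$ and add $\sum_v e(f_{vv})=0$. An injective labeling of the names gives a model of the finite grounding. Suppose $e$ is a degree-two pseudomodel of the infinite one. For two positions identified by an instance, the constraints give
\[
e(I^v_\alpha)=e(I^v_\alpha I^v_{\alpha'})=e(I^v_{\alpha'}),\qquad\text{so}\qquad e\bigl((I^v_\alpha-I^v_{\alpha'})^2\bigr)=0 .
\]
By Cauchy--Schwarz, all positions of $K_i$ are then interchangeable in moments of degree two. Choose $\alpha_i\in K_i$ and put $Y_v=\sum_{i=1}^{m+1}I^v_{\alpha_i}$. The added constraint cancels the cross terms, so $\sum_ve(Y_v^2)=m+1$. But $\sum_ve(Y_v)=m+1$, so $\sum_ve(Y_v^2)\ge\sum_v e(Y_v)^2\ge(m+1)^2/m$. This is a contradiction.

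\smallskip(b) We claim that the value set given by $\Delta_m$ and the $f_{uv}$ is $\mathcal K_m$. Labeling the names independently with law $p$ gives $e(f_{uv})=p_up_v$ in every instance, since $x$ and $y$ receive distinct names. Mixtures give all of $\mathcal K_m$.

Conversely, take any model of $\Delta_m$. Let $Z^{ij}$ be the joint law of the labels of $K_i$ and $K_j$, and let $\hat p$ be the empirical law of the labels of $K_1,\dots,K_M$. Then
\begin{equation}\label{eq:emp}
\frac1{M(M-1)}\sum_{i\ne j}Z^{ij}=\mathbb E[\hat p\hat p^\top]+O(1/M),\qquad \mathbb E[\hat p\hat p^\top]\in\mathcal K_m .
\end{equation}
If all $Z^{ij}$ equal $Z$, then $Z\in\mathcal K_m$ because this set is closed. The case $m=5$ proves (b).

\smallskip(c) The same mixtures and \eqref{eq:emp} show that, for any matrix $A$ and number $\lambda$,
\begin{equation}\label{eq:lin}
\Delta_m\cup\Bigl\{\sum_{u,v}A_{uv}e(f_{uv})\ge\lambda\Bigr\}\text{ is satisfiable}\iff\max_{Z\in\mathcal K_m}\langle A,Z\rangle\ge\lambda .
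\end{equation}
For an adjacency matrix $A$ and $\lambda=1-1/j$, this says that the graph has a clique of size $j$. Since $\Sigma$ is fixed, the knowledge base has size polynomial in $m$.

\smallskip(d) Let $m=5$ and $\ell=rd/2$. Consider the linear functionals $\Lambda$ on polynomial functions of degree at most $3\ell$ on the probability simplex such that
\[
\Lambda(1)=1,\qquad \Lambda(\pi g^2)\ge0
\]
for all monomials $\pi$ and polynomials $g$ of degree at most $\ell$. They form the feasible set of a semidefinite program. The matrices $(\Lambda(p_up_v))_{u,v}$ thus form a spectrahedral shadow that contains $\mathcal K_5$, and the containment must be strict. Choose $\Lambda$ whose matrix $Z$ lies outside $\mathcal K_5$. Choose rational $A,\lambda$ such that $\langle A,Z\rangle\ge\lambda$ and $\langle A,\cdot\rangle<\lambda$ on $\mathcal K_5$. The knowledge base in \eqref{eq:lin} is then unsatisfiable.

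To build a pseudomodel, view a ground polynomial $f$ as a function of a labeling of the names. Put $e(f)=\Lambda(\mathbb E_pf)$, where $\mathbb E_p$ labels the names independently with law $p$. For $\deg f\le d$, the function $\mathbb E_pf$ has degree at most $2\ell$ in $p$. The equalities of $\Delta_5$ hold under every labeling, and $e(f_{uv})=Z_{uv}$ in every instance.

It remains to check squares. If $\deg f\le d/2$, then $f$ is a sum of functions of at most $\ell$ labels each. Its orthogonal (Efron--Stein) decomposition \cite{es} gives
\[
\mathbb E_pf^2=\sum_{|T|\le\ell}\ \sum_{\gamma\in[5]^T}\Bigl(\prod_{b\in T}p_{\gamma(b)}\Bigr)\Bigl(\sum_{U\subseteq T}(-1)^{|T\setminus U|}\,\mathbb E_p[f\mid\gamma|_U]\Bigr)^2 ,
\]
where $T$ ranges over sets of names occurring in $f$. Each conditional expectation is a polynomial of degree at most $\ell$ in $p$. Hence $e(f^2)\ge0$. So $e$ is a degree-$d$ pseudomodel of the infinite grounding, and by restriction of every finite one.
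\end{proof}

\subsection{Twin-Free Shapes}

If $\Sigma$ is twin-free, then $G_\infty$ has homomorphisms to and from a finite structure. A smallest such structure $D$ is its \emph{core}. It is unique up to isomorphism, and every homomorphism $D\to D$ is an automorphism. The Gaifman graph of $D$ joins distinct elements that share a tuple. We call its treewidth $w$ the \emph{width} of $\Sigma$.

\begin{theorem}\label{thm:degree}
Let $\Sigma$ be twin-free, with width $w$ and length $s$.
\begin{enumerate}
\item[(a)] Every value set of $\Sigma$ is a polytope.
\item[(b)] If $n\ge\chi(\Gamma)-|\Con|$ and $d\ge\max(2w+2,s)$, then $(n,d)$ is exact.
\item[(c)] If $(n,d)$ is exact, then $n\ge\chi(\Gamma)-|\Con|$ and $d>w/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Theorems~\ref{thm:names} and~\ref{thm:twin}, we may work in a finite $G_n$. The constraints are then linear in $z$ and in a distribution on the finite set $[q]^{G_n}$. Project onto $z$.

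\smallskip(b) By Lemma~\ref{lem:local}, a pseudomodel gives a \emph{local solution}. This means a distribution on each set of at most $w+1$ elements of $G_n$, such that the distributions agree on overlaps and satisfy the constraints of every tuple with at most $w+1$ distinct elements.

Pull these distributions back along $D\to G_n$ to the bags of a tree decomposition of $D$ of width $w$. Sample the root bag, and then each child conditionally on its intersection with its parent. This gives a joint distribution with the prescribed marginals on all bags. Every tuple of $D$ lies in a bag, so we have a model of $\Delta[D]$. Since $G_\infty\to D$, Lemma~\ref{lem:pull} gives a model of $\GND(\Delta)$.

\smallskip(c) The bound on $n$ is Theorem~\ref{thm:names}. Suppose $2d\le w$. We construct a finite $B$ such that $D\not\to B$, but $\Delta_B[D]$ has a degree-$d$ pseudomodel. By Lemma~\ref{lem:pull} and \eqref{eq:hom}, this shows that $(n,d)$ is not exact.

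By the theorem of Seymour and Thomas \cite{st}, a graph of treewidth $w$ has a \emph{haven}. This assigns to each set $X$ of at most $w$ vertices a connected component $\beta(X)$ of the graph minus $X$, so that $X\subseteq X'$ implies $\beta(X')\subseteq\beta(X)$. Take a haven in the Gaifman graph of $D$, and let $H=\beta(\emptyset)$. For $U\subseteq H$, the \emph{cut} $\delta U$ is the set of edges of $H$ with exactly one end in $U$. Write $\delta t=\delta\{t\}$ for $t\in H$ and $\delta t=\emptyset$ otherwise. Fix $o\in H$, and put $\epsilon_o=-1$ and $\epsilon_t=1$ for $t\ne o$.

The elements of $B$ are the pairs $(t,\xi)$ with $t\in D$, $\xi\in\{\pm1\}^{\delta t}$ and $\prod\xi=\epsilon_t$. A tuple belongs to $\sigma^B$ if its first coordinates form a tuple of $\sigma^D$ and its sign vectors agree on common edges. Suppose $D\to B$. Composing with the projection to $D$ gives an automorphism. After precomposing with its inverse, the homomorphism has the form $t\mapsto(t,\xi_t)$. Each edge of $H$ gets the same sign from both ends, so $\prod_t\epsilon_t=1$. This is false, and hence $D\not\to B$.

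Introduce a variable $y_\eta$ with $y_\eta^2=1$ for each edge $\eta$ of $H$, and write $y_F=\prod_{\eta\in F}y_\eta$. We define $\Lambda(y_F)$ for each edge set $F$ that has a vertex cover $X$ of size at most $d$, and extend linearly. If $F$ is not a cut, put $\Lambda(y_F)=0$. If $F$ is a cut, it determines its two sides because $H$ is connected, and $\beta(X)$ lies within one of them. Let $U_F$ be the other side, and put $\Lambda(y_F)=\prod_{t\in U_F}\epsilon_t$. Another such cover $X'$ gives the same side, because $|X\cup X'|\le w$ and $\beta(X\cup X')\subseteq\beta(X)\cap\beta(X')$. In particular, $\Lambda(1)=1$ and $\Lambda(y_{\delta t})=\epsilon_t$.

Suppose $F$ is a cut, and $F$, $F'$ and $F\triangle F'$ have covers of size at most $d$ whose union $X$ has size at most $w$. Then
\begin{equation}\label{eq:mult}
\Lambda(y_Fy_{F'})=\Lambda(y_F)\Lambda(y_{F'}).
\end{equation}
Indeed, both sides vanish unless $F'$ is a cut. If it is, then $U_F\triangle U_{F'}$ has boundary $F\triangle F'$ and avoids $\beta(X)$, so it equals $U_{F\triangle F'}$.

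Interpret the attribute of $t\in D$ for the value $(t',\xi)$ as $0$ if $t'\ne t$, and as $\prod_{\eta\in\delta t}(1+\xi_\eta y_\eta)/2$ if $t'=t$. A polynomial of degree $j$ becomes a combination of monomials $y_F$ with covers of size at most $j$. Let $e$ be $\Lambda$ applied after this substitution.

The Boolean and orthogonality axioms hold identically, and the products forbidden by $\Delta_B$ vanish identically. The attributes of $t$ sum to $(1+\epsilon_ty_{\delta t})/2$, so \eqref{eq:mult} with $F=\delta t$ verifies the remaining axiom and its multiples.

For squares, partition the edge sets with covers of size at most $d/2$ into blocks, putting $F$ and $F'$ together when $F\triangle F'$ is a cut. Across blocks, $\Lambda(y_Fy_{F'})=0$. Within a block with representative $F_0$, equation \eqref{eq:mult} gives
\[
\Lambda(y_Fy_{F'})=\Lambda(y_{F\triangle F_0})\,\Lambda(y_{F'\triangle F_0}).
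\]
So the matrix $(\Lambda(y_Fy_{F'}))$ is positive semidefinite, and $e$ is a pseudomodel.
\end{proof}

\subsection{Discussion of Tractability}

We can now compare lifted sum-of-squares with arbitrary algorithms. We use Grohe's theorem \cite{grohe}. It says that, unless $\mathrm{FPT}=\mathrm{W}[1]$, for a recursively enumerable class of finite cores of bounded arity and unbounded treewidth, no algorithm decides $D\to B$ in time $f(D)\,|B|^{O(1)}$ with $f$ computable.

\begin{corollary}
Assume $\mathrm{FPT}\ne\mathrm{W}[1]$. Let $\mathcal S$ be a recursively enumerable class of shapes of bounded rank and length. Satisfiability of a categorical knowledge base, given with its shape in $\mathcal S$, is decidable in polynomial time if and only if the shapes in $\mathcal S$ are twin-free and have bounded width. In that case a constant degree and polynomially many names are exact.
\end{corollary}
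\begin{proof}
Suppose the shapes are twin-free and have bounded width. Take $n$ from Theorem~\ref{thm:compute}, and let $w$ be a common bound on the widths. The proof of Theorem~\ref{thm:degree}(b) shows that satisfiability is equivalent to the existence of a local solution. This is a linear program of polynomial size.

Conversely, suppose there is a polynomial-time algorithm. Our assumption implies $\mathrm P\ne\mathrm{NP}$, so by Theorem~\ref{thm:hard}(c) no shape in $\mathcal S$ has a twin. The cores are then computable by Theorem~\ref{thm:compute}, and they form a recursively enumerable class of bounded arity. Given such a core $D$ and a structure $B$, search $\mathcal S$ for a shape with core $D$ and run the algorithm on $\Delta_B$. This decides $D\to B$ in time $f(D)\,|B|^{O(1)}$. So the widths are bounded.
\end{proof}

\section{Comparison to Grounding by Rank}

Table~\ref{tab} compares the number of names used in \cite{gjn} with the number needed. The rank can be too large as well as too small. If no guard compares two variables, every edge of $\Gamma$ touches the class of a constant, so one generic name colors all the other classes. This covers the running example of \cite{gjn}, which has rank three.

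\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Shape & Rank & Names needed & Twin\\
\midrule
No disequality between variables & any & at most $1$ & no\\
$(x\ne y;\ \mathrm{War}(x,y),\mathrm{War}(y,x))$ & $2$ & $2$ & no\\
$\Sigma_H$ of Example~\ref{ex:graph} & $2$ & $\chi(H)$ & no\\
Example~\ref{ex:factorial} & $k$ & $2^{\Theta(k\log k)}$ & no\\
$(x\ne y;\ P(x),P(y))$ & $2$ & $\infty$ & yes\\
$(x,y,z\text{ distinct};\ \mathrm{War}(x,y),\mathrm{War}(y,z))$ & $3$ & $\infty$ & yes\\
\bottomrule
\end{tabular}
\caption{Generic names needed to serve all knowledge bases of a shape.}
\label{tab}
\end{table}

\section{Future Work and Conclusion}

One finite grounding serves all knowledge bases of a shape exactly when the shape is twin-free. For these shapes, the completeness claim of \cite{gjn} becomes true once the rank is replaced by $\chi(\Gamma)-|\Con|$, and the program keeps polynomial size at fixed rank and degree. Every other shape can express the two-object marginals of an infinite exchangeable sequence, which no semidefinite program describes exactly once there are five labels.

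Two refinements remain open. At a single fixed degree, Theorems~\ref{thm:names}, \ref{thm:twin} and~\ref{thm:hard}(a) show that twin-freeness still decides whether finitely many names suffice, but the least sufficient number may be smaller than our formula. Also, our lower bounds choose the ranges of the relations. If each symbol is restricted to a single Boolean attribute, some shapes with twins may admit a finite grounding, and it would be useful to know which.

\end{document}
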